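# Which Group, and When? Scheduling Treatment of Infectious Diseases Under Tight Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Anderson, Laxminarayan, and Salant showed that a health authority with tight annual budgets, facing SIS infections in separate groups over a finite horizon, should give each budget to a single group. We ask in what order dissimilar groups should be served, and whether the best schedule can be computed.

Suppose the budget is constant, each infection starts at its endemic level, and the one-period discount factor is constant or falling. We show that every optimal schedule serves the groups it selects in *increasing* order of immediate cost-effectiveness and never returns to a group it has left. This yields a polynomial-time solution for any number of groups. When budgets fluctuate, the problem remains polynomial for two groups, from any initial conditions. With three groups, solving it to high precision is NP-hard, even in the standard SIS model with every infection starting at its endemic level.

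## 1 Introduction

Health programs often have a fixed term, an annual appropriation, and several populations competing for it. The populations differ in the price of treatment, its efficacy, the cost of illness, and the speed of transmission. A planner who has been persuaded to serve one population at a time must still decide which to serve in each year.

Anderson, Laxminarayan, and Salant (2010, 2012), henceforth ALS, supply the case for serving one at a time.[^1] When no budget suffices to treat all the sick in any group, the SIS model has increasing returns to treatment, and dividing a budget does not help. With $R$ groups and $n$ budgets, this leaves $R^n$ candidate schedules. ALS identify the best one for two groups with identical parameters. For dissimilar groups, their theorem leaves open whether the authority should rotate among the groups, and so diversify across years after all.

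In this paper we determine the order of service. Define a group's *immediate cost-effectiveness* as the social cost averted next period by one dollar of treatment. Suppose the budget is constant, each infection starts at its endemic level, and the discount factor does not rise over time. Then the authority never returns to a group it has left, and each change of focus is toward a group with higher immediate cost-effectiveness, apart from ties in the final period (Theorem 1). The apparent best buy comes last. Transmission rates and population sizes affect which groups are served and for how long, but they have no effect on the order. The best schedule can therefore be computed in $O(Rn^3)$ operations (Theorem 2).

The benefit of a cure has a size and a persistence. As the horizon approaches, persistence counts for less, so a group can overtake another only by offering a larger immediate benefit. The difficulty is that persistence is endogenous: it rises while a group is treated and falls while the group is neglected. Our main technical step shows that this feedback never overturns the order.

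Fluctuating budgets change the problem. With two groups it is still solvable in polynomial time (Theorem 3). With three, solving it to high precision is NP-hard (Theorem 4).

Earlier work on SIS treatment includes the single-population analysis of Goldman and Lightwood (2002) and the two-region analysis of Rowthorn et al. (2009), who give numerical evidence for favoring the less infected region. Our problem is also a deterministic restless bandit (Whittle 1988) in which use and neglect move an arm in opposite directions, as in Glazebrook et al. (2006). The closest structural result we know is that of Fryer and Harms (2018). By an interchange argument, they show that an agent with one such arm, one safe arm, and an infinite horizon need never resume the first arm. Heidari et al. (2016) show that a single arm is best when arms improve with use and do not decay. We also use interchanges, but in our problem every arm evolves and an optimal schedule may use all of them.

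On the computational side, Watkins and Pappas (2018) use submodular minimization to choose which nodes to protect in a network SIS process. We apply the same tool to sets of dates. The hardness proofs of Papadimitriou and Tsitsiklis (1999) for restless bandits and of Wu and He (2020) for switched linear systems let the dimension grow. Ours uses three scalar SIS equations. A similar boundary between two and three arises for multiterminal cuts (Dahlhaus et al. 1994).

Section 2 sets out the model and solves the constant-budget problem. Sections 3 and 4 allow budgets to fluctuate, with two and three groups respectively. Section 5 concludes. The Appendix examines the sharpness of the ordering theorem.

[^1]: Descriptions of ALS and their theorem numbers refer to the 2010 discussion paper.

## 2 The Health Authority's scheduling problem

### 2.1 Assumptions

If $F^i_t$ people in group $i$ are treated in period $t$, the number infected follows

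$$I^i_{t+1}=\Gamma^i(I^i_t)-\alpha^iF^i_t,\qquad i=1,\dots,R .$$

Here $\alpha^i>0$, and $\Gamma^i:[0,N^i]\to[0,N^i]$ is differentiable and strictly concave, with $\Gamma^i(0)=0$ and $\Gamma^i(I)-\alpha^iI$ increasing. Infection does not pass between groups.

The *standard SIS model* has

$$\Gamma(I)=(1-\mu)I+\theta I(N-I)/N,\qquad \mu,\theta>0,\quad \mu+\theta+\alpha<1 .$$

If $\theta>\mu$, its endemic level is $H=N(\theta-\mu)/\theta$, and the gap $y_t=H-I_t$ obeys

$$y_{t+1}=qy_t+\kappa y_t^2+\alpha F_t,\qquad q=1+\mu-\theta,\quad \kappa=\theta/N. \tag{1}$$

Treatment has price $p^i>0$, and spending in period $t=1,\dots,n$ cannot exceed $M_t\ge0$. The authority minimizes

$$\sum_{t=1}^n w_t\sum_{i=1}^R s^iI^i_{t+1},$$

where the social costs $s^i$ and weights $w_t$ are positive. Up to a constant, ALS's objective is the case $n=T-1$ and $w_t=\delta^t$. We maintain their tight-budget assumption throughout.

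**Assumption 1.** *Whatever the authority does, $I^i_t\ge M_t/p^i$ for all $i$ and all $t\le n$.*

ALS (Theorem 7) show that it is then optimal to spend each budget entirely on one group. This holds for any positive weights, because composing increasing concave maps makes total cost concave and decreasing in the treatments. We therefore study *schedules* $\sigma=(\sigma_1,\dots,\sigma_n)$, where $\sigma_t$ is the group served in period $t$.

The next two assumptions are imposed only for Theorems 1 and 2.

**Assumption 2.** *The budget is a constant $M>0$. With $a^i=\alpha^iM/p^i$, every schedule satisfies $\Gamma^i(I^i_t)-a^i\le I^i_t\le\Gamma^i(I^i_t)$ for all $i$ and all $t\le n$.*

That is, infection weakly falls in the group served and weakly rises elsewhere. These inequalities are automatic if each group starts at an endemic level $H=\Gamma(H)>0$. More generally, they hold if each group starts in the set

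$$\{I\in[0,H]:\ \Gamma(x)-a\le x\text{ for all }x\in[I,H]\}.$$

Indeed, concavity gives $I\le\Gamma(I)\le H$ on $[0,H]$, so neglect keeps the state in this set. So does treatment, because $\Gamma(x)-a\le\Gamma(I)-a\le x$ for $x\in[\Gamma(I)-a,I]$.

**Assumption 3.** *The discount factor $w_{t+1}/w_t$ is nonincreasing in $t$.*

This includes constant discounting. It also includes a discounted program that may end early, say when a vaccine arrives, with a nondecreasing hazard.

The immediate cost-effectiveness of group $i$ is

$$c^i=\alpha^is^i/p^i .$$

### 2.2 The value of one budget

Let $J^i(S)$ be the cost incurred in group $i$ when it is served in the set of periods $S$. The value to that group of the period $t$ budget is

$$v^i_t=J^i(S\setminus\{t\})-J^i(S\cup\{t\}).$$

Reassigning a single budget cannot improve an optimal schedule, so at an optimum

$$v_t^{\sigma_t}\ge v_t^i\quad\text{for all } i \text{ and } t. \tag{2}$$

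Write $\Gamma[x,x']$ for the slope of the chord of $\Gamma$ between $x$ and $x'$, with $\Gamma[x,x]=\Gamma'(x)$. This slope is positive and strictly decreasing in each argument.

Let $I$ be a group's actual path, and let $X$ be its path when only its status in period $t$, served or unserved, is reversed. The two paths differ by $\alpha M_t/p$ at date $t+1$. In each later period the difference is multiplied by a chord slope. Hence

$$v^i_t=c^iM_t\sum_{k=t}^n w_k\prod_{j=t+1}^k\Gamma^i[I_j,X_j]. \tag{3}$$

For the rest of this section, impose Assumptions 2 and 3 and choose the unit of money so that $M=1$. Replacing chords by tangents in (3) defines the shadow values

$$\lambda^i_n=c^iw_n,\qquad \lambda^i_t=c^iw_t+\Gamma^{i\prime}(I^i_{t+1})\lambda^i_{t+1}.$$

The path $X$ lies above $I$ if the group is served in period $t$, and below it otherwise. Therefore

$$v^i_t\le\lambda^i_t\ \text{ if }\sigma_t=i,\qquad v^i_t\ge\lambda^i_t\ \text{ if }\sigma_t\ne i. \tag{4}$$

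### 2.3 Problem with three budgets

For intuition, take $n=3$, ignore discounting, and suppose each group's chord slopes equal a constant $q$. Its three values are then $c(1+q+q^2)$, $c(1+q)$, and $c$. The ratio of the first to the second increases with $q$. If group $A$ strictly wins the first budget and group $B$ strictly wins the second, then $q^A>q^B$. Since $B$ wins the second budget despite its lower persistence, $c^B>c^A$.

In the actual model, the slopes depend on the whole schedule. We will compare both groups involved in a switch with a single constant-slope benchmark and show that they lie on opposite sides of it.

### 2.4 Problem with any number of budgets

For $q\ge0$ define

$$L_t(q)=\sum_{k=0}^{n-t}q^kw_{t+k}.$$

For $t\le n-1$ we have $L_t(q)=w_t+qL_{t+1}(q)$, and we put $\rho_t(q)=L_t(q)/L_{t+1}(q)$. We first record a standard likelihood-ratio property (see Karlin 1968).

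**Lemma 1.** *The ratio $\rho_t(q)$ is strictly increasing in $q$. If $t\ge2$, then $\rho_t(q)\ge w_{t-1}/w_t$.*

*Proof.* Set $w_{n+1}=0$. For $0\le q<\bar q$,

$$L_t(\bar q)L_{t+1}(q)-L_t(q)L_{t+1}(\bar q)=\sum_{0\le j<k\le n-t}(q^j\bar q^k-q^k\bar q^j)(w_{t+k}w_{t+j+1}-w_{t+j}w_{t+k+1}).$$

Every term is nonnegative by Assumption 3, and the term with $j=0$ and $k=n-t$ is positive. Finally, $\rho_t(0)=w_t/w_{t+1}\ge w_{t-1}/w_t$. □

Fix a benchmark cost-effectiveness $c>0$. For $t\le n-2$, the function $L_{t+1}$ increases strictly from $w_{t+1}$ to infinity. We can thus define an increasing function $\Psi_t$ on $[cw_{t+1},\infty)$ by

$$\Psi_t\big(cL_{t+1}(q)\big)=cL_t(q).$$

If a benchmark group values next period's budget at $V$, it values this period's at $\Psi_t(V)$. The next lemma carries a comparison with the benchmark back by one period.

**Lemma 2.** *Let $2\le t\le n-1$, $r\ge0$, $c'\ge c$, and $V\ge cw_{t+1}$. Put*

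$$U'=c'w_{t-1}+rU,\qquad V'=c'w_t+rV .$$

*(a) Suppose $U\le V'$. If $t\le n-2$, suppose also that $U\le\Psi_t(V)$. Then $U'\le\Psi_{t-1}(V')$.*

*(b) Suppose $c'=c$ and $U\ge V'$. If $t\le n-2$, suppose also that $U\ge\Psi_t(V)$; if $t=n-1$, suppose that $V=cw_n$. Then $U'\ge\Psi_{t-1}(V')$.*

*Proof.* Choose $q\ge0$ with $V'=cL_t(q)$. Let $Z=cL_{t+1}(q)$ and $\rho=\rho_t(q)$. Then $V'=\rho Z$ and

$$(c'-c)w_t+rV=qZ. \tag{5}$$

Since $\Psi_{t-1}(V')=cw_{t-1}+qV'$, part (a) asserts that

$$(c'-c)w_{t-1}+rU\le qV', \tag{6}$$

and part (b) asserts the reverse inequality.

(a) If $V\ge Z$, then Lemma 1 and (5) give

$$(c'-c)w_{t-1}\le\rho(c'-c)w_t\le\rho(q-r)Z=(q-r)V'.$$

Adding $rU\le rV'$ gives (6).

If $V<Z$, then $t\le n-2$, because $Z=cw_n$ when $t=n-1$. Hence $V=cL_{t+1}(q_0)$ for some $q_0<q$, and $U\le\rho_t(q_0)V\le\rho V$. The left side of (6) is then at most $\rho$ times the left side of (5), which proves (6).

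(b) Now $rV=qZ$. If $V\le Z$, then $r\ge q$, so $rU\ge qV'$. If $V>Z$, then $t\le n-2$ and $V=cL_{t+1}(q_0)$ with $q_0>q$. Thus $U\ge\rho V$, and $rU\ge\rho qZ=qV'$. □

We next show that the values on the two sides of a switch are bounded by a recursion of this form. The constancy of the budget is essential here.

**Lemma 3.** *Fix a schedule and a group with cost-effectiveness $c'$. Let $t<e\le n-1$. Suppose the group's status is constant over periods $t+1,\dots,e$ and differs from its status in period $t$. Put $r_k=\Gamma[I_k,I_{k+1}]$ and $(U_e,V_e)=(\lambda_e,\lambda_{e+1})$, and define*

$$U_{k-1}=c'w_{k-1}+r_kU_k,\qquad V_{k-1}=c'w_k+r_kV_k,\qquad k=e,\dots,t+1 .$$

*(a) If the group is served in period $t$, then $v_t\le U_t$, $v_{t+1}\ge V_t$, and $U_k\le V_{k-1}$ for $t<k\le e$.*

*(b) If it is unserved in period $t$, then $v_t>U_t$, $v_{t+1}\le V_t$, and $U_k\ge V_{k-1}$ for $t<k\le e$.*

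*Proof.* Let $X$ and $Y$ be the paths with the status reversed in period $t$ and in period $t+1$, respectively.

(a) Since $I_{t+1}\le I_t$,

$$X_{t+1}=\Gamma(I_t)\ge\Gamma(I_{t+1})=I_{t+2},\qquad Y_{t+2}=\Gamma(I_{t+1})-a\le I_{t+1}.$$

Applying $\Gamma$ repeatedly gives $X_k\ge I_{k+1}$ and $Y_{k+1}\le I_k$ for $t<k\le e$. For these $k$,

$$\Gamma[I_k,X_k]\le r_k\le\Gamma[Y_{k+1},I_{k+1}].$$

At later dates, $X\ge I\ge Y$ gives $\Gamma[I_k,X_k]\le\Gamma'(I_k)\le\Gamma[Y_k,I_k]$. Substituting these bounds into (3) yields $v_t\le U_t$ and $v_{t+1}\ge V_t$.

Infection weakly rises from date $t+1$ to date $e+1$, so $r_{t+1}\ge\dots\ge r_e\ge\Gamma'(I_{e+1})$. Thus $U_e=c'w_e+\Gamma'(I_{e+1})V_e\le V_{e-1}$. If $U_k\le V_{k-1}$ and $k>t+1$, then

$$U_{k-1}\le c'w_{k-1}+r_{k-1}V_{k-1}=V_{k-2},$$

which completes the induction.

(b) Now $I_{t+1}\ge I_t$, so $X_{t+1}=\Gamma(I_t)-a\le I_{t+2}$ and $Y_{t+2}=\Gamma(I_{t+1})\ge I_{t+1}$. Apply $\Gamma-a$ in place of $\Gamma$. Infection weakly falls from date $t+1$ to date $e+1$, and every inequality in part (a) is reversed. The bound on $v_t$ is strict because $e+1\le n$ and $\Gamma[I_{e+1},X_{e+1}]>\Gamma'(I_{e+1})$. □

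The three lemmas give our main result.

**Theorem 1.** *Under Assumptions 1–3, let $\sigma$ be any optimal schedule. If $t\le n-2$ and $\sigma_t\ne\sigma_{t+1}$, then $c^{\sigma_t}<c^{\sigma_{t+1}}$. The last budget goes to a group with the largest $c^i$. Consequently, no group is served in two separate spells.*

*Proof.* The claim about the last budget follows from (2) and $v^i_n=c^iw_n$.

Suppose the first claim fails. Take the last $t\le n-2$ at which it does, and write $\sigma_t=A$ and $\sigma_{t+1}=B$, so that $c^A\ge c^B$. Use the benchmark $c=c^B$. Within periods $t+1,\dots,n-1$, every switch strictly raises cost-effectiveness. In those periods, therefore, each group has at most one spell, and each group served has $c^i\ge c$.

Lemma 3(a) and repeated use of Lemma 2(a) give the following fact about exits.

> (E) Let $\tau<e\le n-1$. Suppose a group with $c^i\ge c$ is served in period $\tau$ and unserved in periods $\tau+1,\dots,e$. If either $e=n-1$ or $\lambda^i_e\le\Psi_e(\lambda^i_{e+1})$, then $v^i_\tau\le\Psi_\tau(v^i_{\tau+1})$.

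*The departing group.* We claim that

$$v^A_t\le\Psi_t(v^A_{t+1}). \tag{7}$$

If $A$ is unserved in periods $t+1,\dots,n-1$, this is (E). Otherwise let $e+1\le n-1$ be the period of its first return, and let $C=\sigma_e$. Group $C$ has $c^C\ge c$ and is unserved in periods $e+1,\dots,n-1$. So (E) gives $v^C_e\le\Psi_e(v^C_{e+1})$. By (2) and (4),

$$\lambda^A_e\le v^A_e\le v^C_e\le\Psi_e(v^C_{e+1})\le\Psi_e(v^A_{e+1})\le\Psi_e(\lambda^A_{e+1}).$$

Thus (E) applies to $A$, and (7) follows.

*The arriving group.* We claim that

$$v^B_t>\Psi_t(v^B_{t+1}). \tag{8}$$

Let $e$ be the last period before $n$ in which $B$ is served. Then $B$ is served throughout $t+1,\dots,e$. If $e=n-1$, we have $\lambda^B_{e+1}=cw_n$.

If $e\le n-2$, then $I^B_{e+1}\le\dots\le I^B_n$. With $g=\Gamma^{B\prime}(I^B_{e+1})$, this implies $cw_{e+1}\le\lambda^B_{e+1}\le cL_{e+1}(g)$. Hence $\lambda^B_{e+1}=cL_{e+1}(q)$ for some $q\in[0,g]$, and

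$$\lambda^B_e=cw_e+g\lambda^B_{e+1}\ge cL_e(q)=\Psi_e(\lambda^B_{e+1}).$$

In either case, Lemma 3(b) and repeated use of Lemma 2(b) give $v^B_t>U_t\ge\Psi_t(V_t)\ge\Psi_t(v^B_{t+1})$, which is (8).

Combining (2), (7), and (8) produces a contradiction:

$$v^B_t\le v^A_t\le\Psi_t(v^A_{t+1})\le\Psi_t(v^B_{t+1})<v^B_t .$$

This proves the first claim and rules out returns before period $n$. A group whose spell ended before period $n-1$ has $c^i<c^{\sigma_{n-1}}$, so it cannot receive the last budget either. □

To discuss computation, consider the standard SIS model with rational data and with the $n$ budgets listed individually. Exact infection levels can have exponentially many digits. We therefore call a class of instances *solvable in polynomial time* if a schedule within $2^{-\ell}$ of the minimum cost can be found in time polynomial in $\ell$ and the input length. Since $0<\Gamma'<2$, a rounding error at most doubles each period. Each $J^i(S)$ can thus be evaluated to $\ell$ binary places in polynomial time.

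**Theorem 2.** *Under Assumptions 1–3, an optimal schedule can be found with $O(Rn^3)$ arithmetic operations, comparisons, and evaluations of the $\Gamma^i$. In the standard SIS model, these instances are solvable in polynomial time.*

*Proof.* Number the groups so that $c^1\le\dots\le c^R$. If an optimal schedule switches between tied groups in the last period, undoing that switch costs nothing. By Theorem 1, some optimal schedule therefore has $\sigma_1\le\dots\le\sigma_n$.

Put $K_0(0)=0$ and $K_0(t)=\infty$ for $t>0$, and compute

$$K_i(t)=\min_{0\le\tau\le t}\Big\{K_{i-1}(\tau)+J^i(\{\tau+1,\dots,t\})\Big\},$$

where $\tau=t$ means that group $i$ is skipped. The minimum cost is $K_R(n)$. The recursion uses $O(Rn^2)$ values of the $J^i$, each requiring $O(n)$ steps. Evaluating each to within $2^{-\ell}/(2R)$ gives the second claim. □

## 3 Extension to fluctuating budgets with two groups

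We now drop Assumptions 2 and 3. An optimal schedule may return to a group, but treatments of the same group at different dates are still complements. With two groups, this is enough.

A set function $J$ is *submodular* if $J(S\cup\{t\})-J(S)$ is nonincreasing in $S$, over sets not containing $t$. A rational-valued submodular function on the subsets of $\{1,\dots,n\}$ can be minimized in polynomial time, given a procedure for evaluating it (Grötschel et al. 1981; Schrijver 2000).

**Theorem 3.** *Under Assumption 1 with $R=2$, total cost is a submodular function of the set of periods assigned to the first group. In the standard SIS model, these instances are solvable in polynomial time.*

*Proof.* Enlarging $S$ weakly lowers both paths in (3), and so weakly raises every chord slope and hence $v^i_t$. Each $J^i$ is therefore submodular. Taking complements preserves submodularity, so $J^1(S)+J^2(S^c)$ is submodular.

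To handle rounding, evaluate this sum to within $\eta/2$ by a fixed procedure and add $\eta|S|(n-|S|)$. Rounding changes each second difference by at most $2\eta$, and the added term has second differences equal to $-2\eta$. The resulting function is submodular. Its minimizer is within $\eta(1+n^2/4)$ of optimal, so it suffices to take $\eta=2^{-\ell}/(1+n^2)$. □

## 4 Extension to fluctuating budgets with three groups

With three groups, a budget withheld from one group need not go to a particular other group, and the preceding argument fails. We show that no other polynomial algorithm exists unless P = NP.

We use the NP-complete problem PARTITION (Karp 1972). Given positive integers $d_1,\dots,d_m$, it asks whether $\sum_jd_j\chi_j=0$ for some signs $\chi_j\in\{-1,1\}$. In our construction, groups 1 and 2 compete for $m$ widely separated blocks of budgets. The winner of each block determines whether group 3 receives a small budget early or late in that block. Group 3 responds slowly enough to add up these choices.

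Let $D_0$ be a sufficiently large absolute constant, and let $D$ be the least multiple of 8 that is at least $\max\{D_0,\ m,\ 8\log_2\sum_jd_j\}$. Put

$$n_0=mD,\qquad \varepsilon=2^{-D}.$$

The notation $\tilde O(z)$ denotes a quantity bounded in absolute value by $z$ times a fixed polynomial in $D$.

Block $j$ begins in period $t_j=1+(j-1)D$ and consists of the six consecutive budgets

$$(b_j,\ 1,\ 0,\ G_j,\ 0,\ b'_j),$$

where $G_j\in[3,5]$ and $b_j,b'_j\in(0,1]$ will be chosen below. We call the budgets $1$ and $G_j$ the *core* of the block. All budgets outside the blocks are zero, so their total $W$ is at most $8m$.

We use the following constants.

| Group $i$ | $q_i$ | $k_i$ | $\gamma_i$ |
|---|---|---|---|
| 1 | $1/4$ | $17$ | $10.2$ |
| 2 | $1/2$ | $29$ | $60.9$ |
| 3 | $1-1/n_0$ | $1/n_0^2$ | $0$ |

For a schedule that serves group $i$ in the periods $S_i$, define the *score*

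$$\Phi=\sum_{i=1}^3f_i(S_i),\qquad f_i(S)=k_i\sum_{t,u\in S}M_tM_uq_i^{|t-u|}-\gamma_i\sum_{t\in S}M_t .$$

The double sum runs over ordered pairs, including $t=u$. We first realize this score in the SIS model.

**Lemma 4.** *For these budgets there is a standard SIS instance satisfying Assumption 1, with $w_t=\delta^t$ and every group starting at its endemic level, in which each schedule costs*

$$C_0-\varepsilon\Phi+\tilde O(\varepsilon^2).$$

*Here $C_0$ does not depend on the schedule.*

*Proof.* Take $n=(1+4D)n_0$ and $\delta=1-\varepsilon^2$. Put $\kappa_i=\varepsilon k_i(1-q_i^2)$ and

$$\mu^i=\alpha^i=p^i=\tfrac1{20},\qquad \theta^i=\tfrac{21}{20}-q_i,\qquad N^i=\theta^i/\kappa_i,\qquad s^i=(1-q_i)(1-\varepsilon\gamma_i).$$

Then $\theta^i>\mu^i$ and $\mu^i+\theta^i+\alpha^i<1$. Suppressing $i$, equation (1) becomes

$$y_1=0,\qquad y_{t+1}=qy_t+\kappa y_t^2+M_t\mathbf 1_{t\in S}. \tag{9}$$

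For large $D$ we have $\kappa W\le(1-q)/2$. By induction, $0\le y_t\le\sum_{u<t}M_u\le W$. After period $n_0$, the gap is multiplied each period by at most $(1+q)/2\le1-1/(2n_0)$, so $y_{n+1}\le We^{-2D}\le W\varepsilon^2$. The endemic level is $H=(1-q)/\kappa\ge1/(58\varepsilon)$, so Assumption 1 holds.

Summing (9) gives

$$(1-q)\sum_{t=1}^ny_{t+1}=\sum_{t\in S}M_t+\kappa\sum_{t=1}^ny_t^2-qy_{n+1}. \tag{10}$$

Let $\hat y$ solve (9) with $\kappa=0$, continued indefinitely with zero budgets. For $t\le n+1$ we have $0\le y_t-\hat y_t\le n\kappa W^2$. Summing geometric series gives

$$(1-q^2)\sum_{t\ge1}\hat y_t^2=\sum_{t,u\in S}M_tM_uq^{|t-u|}.$$

The terms with $t>n$ contribute only $\hat y_{n+1}^2$ to the left side. The right side of (10) is therefore

$$\sum_{t\in S}M_t+\varepsilon k\sum_{t,u\in S}M_tM_uq^{|t-u|}+\tilde O(\varepsilon^2).$$

Since $\delta^t=1+\tilde O(\varepsilon^2)$ for $t\le n$, the cost averted in group $i$ is

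$$s^i\sum_{t=1}^n\delta^ty^i_{t+1}=\sum_{t\in S_i}M_t+\varepsilon f_i(S_i)+\tilde O(\varepsilon^2).$$

Across the groups, the first terms sum to $W$ under every schedule. □

Next we reduce each block to a binary choice between two patterns:

- In pattern $\chi_j=+1$, group 1 receives $b_j$ and the core, and group 3 receives $b'_j$.
- In pattern $\chi_j=-1$, group 2 receives the core and $b'_j$, and group 3 receives $b_j$.

Let $g_j$ be the sum of the terms of $f_1+f_2$ that involve only block $j$. Let $\Delta(G_j,b_j,b'_j)$ be its value under pattern $+1$ minus its value under pattern $-1$.

**Lemma 5.** *There is an absolute rational constant $\eta\in(0,1)$ with $\Delta(4-\eta,0,0)>0>\Delta(4+\eta,0,0)$ and with the following property. If $|G_j-4|\le\eta$ and $0<b_j,b'_j\le\eta$ for all $j$, then every maximizer of $\Phi$ uses one of the two patterns in every block.*

*Proof.* First take $G_j=4$ and $b_j=b'_j=0$. The contributions to $g_j$ are as follows.

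| Recipient | Budget 1 alone | Budget 4 alone | Whole core |
|---|---|---|---|
| Group 1 | $6.8$ | $231.2$ | $246.5$ |
| Group 2 | $-31.9$ | $220.4$ | $246.5$ |
| Group 3 | $0$ | $0$ | $0$ |

Giving the whole core to group 1 or to group 2 yields $246.5$. Every other assignment yields at most $231.2$.

Suppose group $i\in\{1,2\}$ holds the core. Its marginal score per unit of the early small budget is $2k_i(q_i+4q_i^3)-\gamma_i$. This equals $0.425$ for group 1 and $-2.9$ for group 2. For the late small budget it is $2k_i(q_i^4+4q_i^2)-\gamma_i$, which is below $-1.5$ for group 1 and equals $0.725$ for group 2. Whichever of groups 1 and 2 does not hold the core has marginal score below $-10$. Group 3 contributes zero to $g_j$.

By continuity, two things hold for small $\eta$. First, any other assignment of the core makes $g_j$ lower by at least 10 than under either pattern. Second, when group 1 or 2 holds the core, moving a misplaced small budget to its place in the corresponding pattern raises $g_j$ by at least $0.3$ per unit moved.

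The remainder $\Phi-\sum_jg_j$ consists of $f_3$ and the terms of $f_1+f_2$ that link different blocks. Moving a budget changes this remainder by at most $2k_3W+92W\,2^{5-D}$ per unit moved. That bound tends to zero as $D$ grows, so it cannot offset either improvement.

Finally, $\Delta(4,0,0)=0$, and $\partial\Delta/\partial G=-57.675$ at that point. This gives the stated signs for small $\eta$. □

It remains to choose the budgets so that the score encodes the partition.

**Theorem 4.** *Unless P = NP, the standard SIS instances with three groups that satisfy Assumption 1 are not solvable in polynomial time. That is, it is NP-hard to find a schedule within $2^{-\ell}$ of the minimum cost, with $\ell$ given in unary and arbitrary budgets $M_t\ge0$ allowed. This holds even when $w_t=\delta^t$ and every group starts at its endemic level.*

*Proof.* Write $q=q_3$ and $\xi=2^{-D/4}$, and set

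$$b'_j=\frac{2\xi d_j\,(q^{t_j}+q^{-t_j})}{q^{-5}-q^5},\qquad b_j=q^5b'_j+2\xi d_jq^{-t_j}.$$

We have $q^{-t_j}\le4$, $q^{-5}-q^5\ge1/n_0$, and $\xi d_j\le2^{-D/8}$. So these budgets are positive and $\tilde O(2^{-D/8})$, and hence below $\eta$. They satisfy

$$b'_jq^{-t_j-5}-b_jq^{-t_j}=2\xi d_j,\qquad b'_jq^{t_j+5}-b_jq^{t_j}=-2\xi d_j. \tag{11}$$

Consider a schedule with patterns $\chi_1,\dots,\chi_m$. Let $B_j$ be the size of the small budget that group 3 receives in block $j$, and let $u_j$ be its date. By (11),

$$B_jq^{-u_j}=P_j+\xi d_j\chi_j,\qquad B_jq^{u_j}=Q_j-\xi d_j\chi_j,$$

where $P_j$ and $Q_j$ do not depend on the signs. Any function of a single sign is affine in that sign, so

$$\begin{aligned}
f_3&=k_3\Big[\sum_jB_j^2+2\sum_{j<l}(P_j+\xi d_j\chi_j)(Q_l-\xi d_l\chi_l)\Big]\\
&=h_0+\sum_jh_j\chi_j-k_3\xi^2\Big(\sum_jd_j\chi_j\Big)^2 .
\end{aligned}$$

The coefficients $h_j$ are explicit rationals of size $\tilde O(2^{-D/4})$. They do not depend on $G_1,\dots,G_m$.

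We choose the $G_j$ to cancel the linear terms. For large $D$, Lemma 5 implies that $\Delta(G,b_j,b'_j)+2h_j$ changes sign as $G$ ranges over $[4-\eta,4+\eta]$. Since $\Delta$ is a fixed polynomial, $O(D)$ bisection steps find a rational $G_j$ in this interval with

$$|\Delta(G_j,b_j,b'_j)+2h_j|\le\varepsilon .$$

On the two patterns, $g_j$ equals a constant plus $\chi_j\Delta(G_j,b_j,b'_j)/2$. The terms of $f_1+f_2$ linking different blocks total $\tilde O(\varepsilon)$. Thus every schedule made of patterns has

$$\Phi=\Phi_0-k_3\xi^2\Big(\sum_jd_j\chi_j\Big)^2+\tilde O(\varepsilon),$$

where $\Phi_0$ is an explicit rational.

If a partition exists, then $\max\Phi\ge\Phi_0-\tilde O(\varepsilon)$. If none exists, Lemma 5 gives $\max\Phi\le\Phi_0-k_3\xi^2+\tilde O(\varepsilon)$. For large $D$, the gap $k_3\xi^2=2^{-D/2}/n_0^2$ dominates the error terms.

Take $\ell=2D$. By Lemma 4, a schedule whose cost is within $2^{-\ell}=\varepsilon^2$ of the minimum has a score within $\tilde O(\varepsilon)$ of the maximum. Computing that score exactly and comparing it with $\Phi_0-k_3\xi^2/2$ decides PARTITION. The horizon, the lengths of all the numbers, and the time needed to compute them are polynomial in $D$, and hence in the length of the PARTITION instance. □

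## 5 Conclusion

Under a steady, tight budget and a nonincreasing discount factor, an authority facing endemic infections in separate groups should not rotate among them. It should give each selected group one uninterrupted spell, proceeding from lower to higher immediate cost-effectiveness. Only the lengths of the spells remain to be chosen, and a short recursion finds them.

When budgets fluctuate, the best schedule can still be computed efficiently for two groups. For three it cannot, unless P = NP. This last result concerns high precision. The cost differences in our construction are exponentially small, so it does not preclude good approximate schedules. All of our results retain ALS's assumptions of tight budgets, constant treatment prices, and no transmission between groups.

## Appendix: Sharpness, and consequences of relaxing Assumptions 2 and 3

The absence of returns is the only restriction on optimal schedules that holds for all parameter values. It also depends on Assumption 3.

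**Theorem 5.** *Fix the weights. Consider standard SIS instances satisfying Assumption 1, with a constant positive budget and every group starting at its endemic level.*

*(a) If Assumption 3 holds, every schedule without a return is the unique optimal schedule of some such instance.*

*(b) If Assumption 3 fails, there is such an instance with two groups in which every optimal schedule has a return.*

*Proof.* Set $M=1$. Any $q\in(0,1)$ is attainable in (1) by taking $\mu=\alpha<q/3$ and $\theta=1+\mu-q$. Any $c^i>0$ is attainable through the choice of $s^i$. As the populations grow with the other parameters fixed, Assumption 1 eventually holds, and (3) gives $v^i_t\to c^iL_t(q_i)$ uniformly over schedules. By (2), for large populations a strict maximizer of $c^iL_t(q_i)$ must be served in period $t$.

(a) Number the groups in the order served, with spells ending at $e_1<\dots<e_k=n$. Choose $q_1>\dots>q_k$. By Lemma 1, the ratio $L_t(q_i)/L_t(q_{i+1})$ strictly decreases in $t$. Choose $c^{i+1}/c^i$ strictly between its values at $t=e_i+1$ and $t=e_i$. Then group $i$ beats group $i+1$ when $t\le e_i$ and loses to it afterward. Group $i$ is therefore the strict maximizer throughout its intended spell. Give the unused groups sufficiently small $c^i$.

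(b) Suppose $w_{t+1}/w_t<w_{t+2}/w_{t+1}$ for some $t\le n-2$. Take $q_A=\zeta$ and $q_B=2\zeta$ with $\zeta>0$ small. For $u\le n-1$,

$$L_u(q_B)/L_u(q_A)=1+\zeta\,w_{u+1}/w_u+O(\zeta^2).$$

This ratio exceeds 1 and is larger at $u=t+1$ than at $u=t$. Choose $c^A/c^B$ strictly between those two values. Then $A$ is served in period $t$, $B$ in period $t+1$, and $A$ again in period $n$. □

The inequalities in Assumption 2 cannot be dropped either, even with a constant budget. Take $n=3$ and $M=1$. Let group $A$ have $\mu=\alpha=0.1$, $\theta=0.5$, and $c^A=1.005$. Start it at prevalence $0.4$, half its endemic level. Untreated, its prevalence rises to $0.48$ and then $0.5568$, where the slopes of $\Gamma^A$ are $0.92$ and $0.8432$. Let group $B$ start at its endemic level, with $q=0.86$ and $c^B=1$.

As the populations grow and $\delta\to1$, the values of the three budgets converge, to three decimals, to

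$$v^A=(2.709,\ 1.852,\ 1.005),\qquad v^B=(2.600,\ 1.860,\ 1.000).$$

For large populations and $\delta$ near 1, the unique optimal schedule is therefore $(A,B,A)$. Here infection in group $A$ keeps growing even while the group is served.
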